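# Vertical Convexity and the Classification of Planar Skorokhod Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a centered law with finite variance. A planar Skorokhod embedding of $\mu$ is a simply connected domain that Brownian motion leaves in finite mean time, at a point whose real part has law $\mu$.

We determine all embeddings when $\mu$ has a bounded density. They are all vertically convex, and one explicit formula produces them from a parameter function with values in $[0,1]$. Up to polar sets, allowing multiply connected domains adds nothing. For general $\mu$, we give a necessary and sufficient condition for this formula to produce every simply connected embedding.

We then consider embeddings of least perimeter, assuming that this perimeter is finite. Under our condition, every minimizer is a vertically convex Jordan domain, and a unique minimizer must be Gross's domain. Nonuniqueness does occur. Without the condition, we give explicit laws for which no minimizer is vertically convex and none is a Jordan domain. This answers questions of Boudabra.

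**2020 Mathematics Subject Classification.** Primary 60J65, 30C85; Secondary 49Q10, 30C45, 60G40.

**Keywords.** Planar Skorokhod embedding, harmonic measure, vertical convexity, conformal perimeter, Osgood condition.

## 1. Introduction and Problem Formulation

Let $Z$ be a planar Brownian motion started at $0$, and let $\tau_U$ be its exit time from a domain $U\ni0$. Throughout, **$\mu$ is a centered, nondegenerate law with finite variance**. We write $(a,b)$ for the interior of the convex hull of its support, which may be unbounded. We call $U$ a *$\mu$-domain* if
$$\operatorname{Law}(\operatorname{Re}Z_{\tau_U})=\mu,\qquad \mathbf E\,\tau_U<\infty .$$
The simply connected $\mu$-domains are the *embeddings* of $\mu$, and they form the class $\mathcal C(\mu)$. A domain is *vertically convex* if every vertical line meets it in an interval or not at all.

Gross [7] constructed an embedding $U^G_\mu$ that is symmetric about the real axis. He observed that even symmetric embeddings need not be unique. Boudabra and Markowsky [4] proved that $U^G_\mu$ is the only embedding that is both symmetric and vertically convex. They later found a second construction [5], extending an example of Mariano and Panzo [8]. In these works vertical convexity is assumed or built in. We show that the law alone often forces it.

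The question comes from Boudabra's study [3] of the problem
$$m_{\rm c}(\mu)=\inf_{U\in\mathcal C(\mu)}\operatorname{Per}_{\rm c}(U),\qquad \operatorname{Per}_{\rm c}(U)=2\pi\|f_U'\|_{\mathbf H^1},$$
where $f_U:\mathbb D\to U$ is conformal and fixes $0$. (The condition $\mathbf E\tau_U<\infty$ is not imposed in [3], but finite perimeter implies it.) He proved that a finite infimum is attained, and that $U^G_\mu$ is optimal when it is bounded and convex, though not in general. He asked whether some minimizer must be vertically convex and whether all must be Jordan domains, and he raised the question of uniqueness.

The answers depend on the following local property. Write $\mu\langle x,y\rangle$ for the mass of the closed interval with endpoints $x$ and $y$.

**Definition.** A point $x_0\in(a,b)$ is a *fold point* of $\mu$ if there are a bounded open interval $J$ with endpoint $x_0$ and a constant $C$ such that, for almost every $x\in J$, we have $\mu\langle x,x_0\rangle>0$ and
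$$\int_J\log\Big(1+\frac{\mu\langle x,x_0\rangle}{\mu\langle x,y\rangle}\Big)\,dy\le C\,\mu\langle x,x_0\rangle. \tag{1.1}$$
The integrand is $+\infty$ where its denominator vanishes.

Section 2 lists the vertically convex embeddings as an explicit family $U_p$. Our results are as follows.

| Hypothesis on $\mu$ | Conclusion | Theorem |
|---|---|---|
| Locally bounded density on $(a,b)$ | Every $\mu$-domain is some $U_p$ minus a polar set | 3.1 |
| No further hypothesis | $\mathcal C(\mu)=\{U_p\}$ if and only if there is no fold point | 3.2 |
| No fold point, $m_{\rm c}(\mu)<\infty$ | All minimizers are vertically convex Jordan domains | 4.1 |
| $\mu=\mu_\eta$ in (5.1), $\eta$ small | No minimizer is vertically convex, and none is Jordan | 5.2 |

Results marked † are proved in the appendix. The letters $c,C$ denote positive constants whose values may change.

## 2. Vertically convex embeddings

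### 2.1. Boundary functions

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathcal H$ be the periodic Hilbert transform. For real $u\in L^2(\mathbb T)$ of mean zero, let $S[u]\in\mathbf H^2$ have boundary values $u+i\mathcal Hu$.

Recall that $\mathbf E\tau_U=\frac12\|f_U\|^2_{\mathbf H^2}$ [2]. By conformal invariance, $\mathcal C(\mu)$ therefore consists of the domains $S[u](\mathbb D)$ for which $S[u]$ is univalent and $u$ has law $\mu$ under $dt/2\pi$. We call $u$ the *boundary function* of the domain. It is unique up to rotation. By optional stopping, every $\mu$-domain lies in $\{a<\operatorname{Re}z<b\}$.

Put $\mathsf K(s,t)=|e^{is}-e^{it}|^{-2}\ge(s-t)^{-2}$. At points near which $u$ is smooth,
$$(\mathcal Hu)'(t)=\frac1\pi\,{\rm p.v.}\!\int_{\mathbb T}(u(t)-u(s))\,\mathsf K(s,t)\,ds. \tag{2.1}$$
We also use Douglas's formula [6]. If $W_1,W_2$ have finite Dirichlet integrals and traces $w_1,w_2$, and $W_2$ is harmonic, then
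$$\iint_{\mathbb D}\nabla W_1\cdot\nabla W_2=\frac1{2\pi}\iint_{\mathbb T^2}(w_1(s)-w_1(t))(w_2(s)-w_2(t))\,\mathsf K(s,t)\,ds\,dt. \tag{2.2}$$

The *increasing* (or *decreasing*) *arrangement* of a finite measure $\lambda$ is the monotone function on an interval of length $\lambda(\mathbb R)$ that carries Lebesgue measure to $\lambda$. We call $u$ *unimodal* if, off a null set, it is nondecreasing on one arc and nonincreasing on the complementary arc. One of the arcs may be empty.

### 2.2. The family $U_p$

For a Borel function $p:\mathbb R\to[0,1]$, set
$$\alpha_p(x)=2\pi\int_{(x,\infty)}p\,d\mu,\qquad \beta_p(x)=2\pi\int_{(x,\infty)}(1-p)\,d\mu,$$
$$\boxed{f_p(z)=\frac i\pi\int_a^b\log\frac{1-ze^{i\beta_p(x)}}{1-ze^{-i\alpha_p(x)}}\,dx,\qquad U_p=f_p(\mathbb D).} \tag{2.3}$$

**Proposition 2.1.** *Each $f_p$ is univalent. The domains $U_p$ are exactly the vertically convex embeddings of $\mu$, and exactly the embeddings with unimodal boundary function.*

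*Moreover, $U_p=U_{p'}$ if and only if $p=p'$ $\mu$-almost everywhere on $(a,b)$. Reflection in the real axis maps $U_p$ to $U_{1-p}$, and $U_{1/2}=U^G_\mu$.*

*Proof.* Royster and Ziegler [10] proved that a nonconstant analytic $f$ maps $\mathbb D$ univalently onto a vertically convex domain if and only if, for some real $\vartheta$ and some $\nu\in[0,\pi]$,
$$h(z)=-\tfrac i2e^{i\vartheta}\big(1-2\cos\nu\,e^{-i\vartheta}z+e^{-2i\vartheta}z^2\big)f'(z)$$
has nonnegative real part. For $f=S[u]$, the boundary distribution of $h$ is
$$R\,\big(u'+i(\mathcal Hu)'\big),\qquad R(t)=\cos\nu-\cos(t-\vartheta). \tag{2.4}$$
The criterion thus reads $Ru'\ge0$, which implies that $u$ is unimodal. Conversely, given a unimodal $u$, choose $R$ positive on the increasing arc and negative on the decreasing arc. Then $Ru'\ge0$ holds for the bounded truncations of $u$, and hence for $u$.

Rotate a unimodal $u$ with law $\mu$ so that its decreasing arc starts at $0$. The part of the law carried by this arc has the form $p\mu$, and
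$$\{u>x\}=(-\beta_p(x),\alpha_p(x)).$$
Every $p$ occurs. Applying $S$ to the layer-cake representation of $u$ gives (2.3).

Two boundary functions differ by a rotation precisely when $\alpha_p-\alpha_{p'}$ is constant modulo $2\pi$ on $(a,b)$. This means that $\int_{(x,y]}(p-p')\,d\mu$ is an integer whenever $a<x<y<b$. Its modulus is less than $1$, so it must vanish. Finally, reflection replaces $u(t)$ by $u(-t)$, and $p=1/2$ gives Gross's even boundary function. ∎

The decreasing arc describes the upper part of the boundary. Thus $p(x)$ is the probability of leaving through the top, given that $\operatorname{Re}Z_{\tau_U}=x$.

### 2.3. Three tools

**Lemma 2.2.**† *Let $U$ be a domain that is not vertically convex. After a possible reflection in the imaginary axis, there is a simple polygonal arc $\gamma\subset U$ with the following properties. Its endpoints lie on a line $\operatorname{Re}z=x_1$, and the rest of it lies to the right of this line. The Jordan domain $\Omega$ enclosed by $\gamma$ and the line is not contained in $U$.*

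In this situation we write
$$K=\overline\Omega\setminus U,\qquad x_0=\max_K\operatorname{Re}z>x_1,$$
and call any $\xi\in K$ with $\operatorname{Re}\xi=x_0$ a *tip*. A tip lies in $\Omega\cap\partial U$, and it is the center of a disc whose open right half lies in $U$. For a $\mu$-domain, $x_0\in(a,b)$.

The next lemma is a rough form of a known rearrangement bound; compare [1].

**Lemma 2.3.**† *Let $A,B$ be disjoint measurable subsets of a bounded interval $N$. Put $k=\min(|A|,|B|)>0$ and $g=|N\setminus(A\cup B)|$. Then*
$$\iint_{A\times B}\frac{ds\,dt}{(s-t)^2}\ge\frac1{16}\log\Big(1+\frac kg\Big)-\frac{k}{8|N|}.$$

**Lemma 2.4.** *Let $f$ be analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, with boundary values $u+iv$. Suppose that $u-x$ has exactly two or four zeros, all of them sign changes. If there are four, suppose that $v(t_\downarrow)\le v(t_\uparrow)$ for some downcrossing $t_\downarrow$ and some upcrossing $t_\uparrow$. Then, with finitely many exceptions, $f$ takes each value $x+iy$ at most once.*

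*Proof.* Suppose that $x+iy$ is not on the boundary curve. By the argument principle, the number of its preimages is
$$\frac12\sum_{\text{upcrossings}}\operatorname{sgn}(y-v(t))+\frac12\sum_{\text{downcrossings}}\operatorname{sgn}(v(t)-y). \tag{2.5}$$
This can exceed $1$ only if there are four terms, all positive. That would require $v(t_\uparrow)<y<v(t_\downarrow)$. ∎

The values that an analytic function takes more than once form an open set. To prove univalence, it therefore suffices to treat a dense set of values.

## 3. Classification of the embeddings

### 3.1. Bounded densities

**Theorem 3.1 (Classification).** *Suppose that $\mu|_{(a,b)}$ has a locally bounded density. Then every $\mu$-domain, of any connectivity, has the form $U_p\setminus E$ with $E$ polar. In particular,*
$$\boxed{\mathcal C(\mu)=\{U_p:\ 0\le p\le1\},}$$
*and $U^G_\mu$ is the only embedding symmetric about the real axis.*

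*Proof.* Add to $U$ every point that has a neighborhood in which $\mathbb C\setminus U$ is polar. This adds a polar set, which is empty if $U$ is simply connected, and it does not change the exit time. Vertically convex domains are simply connected. By Proposition 2.1, it therefore suffices to show that the enlarged $U$ is vertically convex. Suppose that it is not, and take a tip $\xi$.

*Step 1. The Green function near the tip.* Let $\omega$ be the law of $Z_{\tau_U}$. Let $G$ be the Green function of $U$ with pole at the starting point, extended by zero and regularized to be upper semicontinuous. It is standard that $G$ vanishes on $\mathbb C\setminus U$ outside a polar set, and that away from the pole it is subharmonic with Riesz measure $\omega$; see [9].

Translate coordinates so that $\xi=0$. In a small disc $D$ about $0$,
$$G(z)=h(z)+\int_D\log|z-\zeta|\,d\omega(\zeta),$$
with $h$ harmonic. The measure $\omega|_D$ is carried by $\{\operatorname{Re}\zeta\le0\}$, and its real marginal has density at most some $M$. It therefore has linear growth, so $G$ is continuous in $D$. The complement of $U$ is nonpolar in every neighborhood of $0$, and hence $G(0)=0$.

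*Step 2. Two circular means.* Put $n(r)=\omega\{|\zeta|\le r\}\le Mr$, and
$$A_0(r)=\frac1{2\pi}\int_{\mathbb T}G(re^{it})\,dt,\qquad A_1(r)=\frac1{2\pi}\int_{\mathbb T}G(re^{it})\cos t\,dt.$$
The Fourier expansion of the logarithm gives the Jensen and Carleman type identities
$$A_0(r)=\int_0^r\frac{n(s)}s\,ds\le Mr,\qquad \frac{A_1(r)}r=\text{const}+\frac12\int_D\frac{|\operatorname{Re}\zeta|}{\max(r,|\zeta|)^2}\,d\omega(\zeta).$$
Since $G\ge0$, we have $A_1\le A_0$. Letting $r\downarrow0$ yields
$$\int_D\frac{|\operatorname{Re}\zeta|}{|\zeta|^{2}}\,d\omega<\infty.$$

*Step 3. The contradiction.* For any $\varepsilon>0$, split the disc $\{|\zeta|\le r\}$ along the line $\operatorname{Re}\zeta=-\varepsilon r$. This gives
$$n(r)\le M\varepsilon r+\frac r\varepsilon\int_{|\zeta|\le r}\frac{|\operatorname{Re}\zeta|}{|\zeta|^2}\,d\omega=M\varepsilon r+o(r).$$
Thus $n(r)=o(r)$, and so $A_0(r)=o(r)$. But $G$ is positive and harmonic in the right half of $D$. By Hopf's lemma, $G(z)\ge c\operatorname{Re}z$ there near $0$. Hence $A_0(r)\ge cr/\pi$, a contradiction. ∎

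### 3.2. The exact criterion

**Theorem 3.2.** *The law $\mu$ has an embedding that is not vertically convex if and only if it has a fold point. Equivalently, $\mathcal C(\mu)=\{U_p:0\le p\le1\}$ if and only if $\mu$ has no fold point.*

*Proof that a fold point is necessary.* Let $U\in\mathcal C(\mu)$ fail to be vertically convex. Take $\gamma,\Omega,K,x_1,x_0$ and a tip $\xi$ from Section 2.3.

*Step 1. Localization.* Let $V$ be the component of $U\cap\Omega$ adjacent to $\gamma$. It is bounded and simply connected. The horizontal ray to the right of $\xi$ stays in $U\cap\Omega$ until it meets $\gamma$, so $\xi\in\partial V$.

Let $F:\mathbb D\to V$ be conformal, and let $u$ be the real part of its boundary values. The free boundary arc $\gamma$, without its endpoints, corresponds homeomorphically to an open arc $I\subset\mathbb T$. On $N=\mathbb T\setminus I$ we have $u\le x_0$ almost everywhere, and $u=x_1$ near the ends of $N$. Put
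$$n(x)=|\{t\in N:u(t)>x\}|,\qquad J=\big(\tfrac12(x_1+x_0),\,x_0\big).$$
Every neighborhood of $\xi$ has positive harmonic measure in $V$, so $n>0$ on $J$. Domain monotonicity of harmonic measure and Harnack's inequality give
$$n(x)\le C\mu\langle x,x_0\rangle,\qquad |n(x)-n(y)|\le C\mu\langle x,y\rangle\qquad(x,y\in J). \tag{3.1}$$

*Step 2. An energy inequality.* We compare vertical sections with the Dirichlet form, in the spirit of Pruss's containment theorem (see [3, Theorem 2.2]).

Take $0\le\varphi\in C_c^\infty(J)$ and let $\Phi(x)=\int_{-\infty}^x\varphi$. Choose a smooth $\chi$ equal to $1$ near $\overline{\Omega\setminus V}$ and to $0$ near $\gamma$. Then $w=\chi\,\Phi(\operatorname{Re}z)$ has compact support in $\Omega$, so
$$\iint_V\partial_xw=-\iint_{\Omega\setminus V}\varphi(\operatorname{Re}z)\le0.$$
The left side is the Dirichlet pairing of $w\circ F$ and $\operatorname{Re}F$. The trace of $w\circ F$ is $\Phi(u)\mathbf 1_N$. By (2.2),
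$$\iint_{N\times N}\big(\Phi(u(s))-\Phi(u(t))\big)(u(s)-u(t))\,\mathsf K\le2\iint_{N\times I}\Phi(u(s))\,(u(t)-u(s))_+\,\mathsf K .$$
The set $\{t\in I:u(t)\ge\inf J\}$ is compact in $I$. The right side is therefore at most $C\int_N\Phi(u)=C\int\varphi\,n$, with $C$ independent of $\varphi$. Since $\varphi$ is arbitrary,
$$T(x):=\iint_{\substack{s,t\in N\\u(t)\le x<u(s)}}(u(s)-u(t))\,\mathsf K(s,t)\,ds\,dt\le Cn(x)\quad\text{for a.e. }x\in J. \tag{3.2}$$

*Step 3. Passage to the law.* By the layer-cake formula,
$$T(x)\ge\int_J dy\iint_{A\times B}\frac{ds\,dt}{(s-t)^2},\qquad A=N\cap\{u>x\vee y\},\quad B=N\cap\{u\le x\wedge y\}.$$
Here $|A|=n(x\vee y)\le n(x)$, and $|B|\ge c$. Lemma 2.3 and concavity of the logarithm give
$$\int_J\log\Big(1+\frac{n(x\vee y)}{|n(x)-n(y)|}\Big)dy\le Cn(x)\quad\text{for a.e. }x\in J. \tag{3.3}$$
For $y<x$ the integrand is at least $n(x)/n(y)$. Letting $x\uparrow x_0$ shows that $\int_Jdy/n(y)\le C$. In particular, $x_0-x\le Cn(x)$.

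For $y>x$, replacing $n(x\vee y)$ by $n(x)$ increases the integrand by at most $\log2$. Hence (3.3) remains true with $n(x)$ in the numerator. The function $(s,q)\mapsto s^{-1}\log(1+s/q)$ decreases in both variables and is homogeneous of degree $-1$. Thus (3.1) yields (1.1). ∎

*Proof that a fold point is sufficient.* After reflecting and shrinking $J$, assume that (1.1) holds on $J=(x_0-\delta_0,x_0)\subset(a,b)$. Put
$$m(y)=\mu((y,x_0]),\qquad M_0=\mu(\{x_0\}).$$
Condition (1.1) excludes gaps of $\mu$ in $J$, so $m$ is strictly decreasing there. We use small parameters $\delta\le\delta_0/2$ and $\kappa$, and write $M=m(x_0-\delta)$. The constants below do not depend on $\delta$ or $\kappa$.

*Step 1. A potential estimate.* We claim that
$$P(s):=\int_J\log\Big|\frac{s+m(y)}{s-m(y)}\Big|\,dy\le Cs\qquad(M_0\le s\le M). \tag{3.4}$$
The integrand is at most $2\log(1+s/|s-m(y)|)$. So (1.1) gives the bound at $s=m(x)$ for almost every $x\in J$. Fatou's lemma extends it to the closure of these values, which contains $m(J)$ and $M_0$. On each complementary interval the integrand is convex in $s$, so the bound holds there too.

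*Step 2. A boundary function with one fold.* On four consecutive arcs, let $u$ be:

1. the increasing arrangement of $\mu|_{(-\infty,x_0]}$, ending at $t=0$;
2. the decreasing arrangement of $\mu|_{(x_0-\delta,x_0]}$, on $(0,M)$;
3. the increasing arrangement of $\kappa\mu|_{(x_0-\delta,\infty)}$;
4. the decreasing arrangement of what remains of $2\pi\mu$.

Then $u$ has law $\mu$, is even on $(-M,M)$, and is not unimodal. By Proposition 2.1, it remains to make $S[u]$ univalent.

*Step 3. The fold does not overlap itself.* For $M_0<s<M$, write
$$D(s)=\mathcal Hu(s)-\mathcal Hu(-s),\qquad B_s(E)=\mathcal H\mathbf 1_E(s)-\mathcal H\mathbf 1_E(-s).$$
Let $E_y=\{u>y\}$. The layer-cake integral for $u$ converges in $L^{3/2}$, so $D(s)=\int B_s(E_y)\,dy$ for almost every $s$. By (2.1),
$$B_s(E)=-\frac1\pi\int_{-s}^s\int_E\mathsf K\le0\qquad\text{if }E\cap(-s,s)=\varnothing .$$
For $0<\ell\le1$, direct integration gives
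$$B_s((-\ell,\ell))=\frac2\pi\log\Big|\frac{\sin\frac{s+\ell}2}{\sin\frac{s-\ell}2}\Big|\le\frac2\pi\log\Big|\frac{s+\ell}{s-\ell}\Big| .$$
We treat three ranges of levels.

* If $y\in J$, then $E_y$ is the union of $(-m(y),m(y))$ and a set missing $(-M,M)$. By (3.4), these levels contribute at most $Cs$.
* If $y\le x_0-\delta_0$, the complement of $E_y$ has measure $2\pi\mu((-\infty,y])$. Its distance from $(-s,s)$ is at least $m(x_0-\delta_0)-m(x_0-\delta_0/2)>0$. Since $\mu$ has a first moment, these levels also contribute at most $Cs$.
* If $y>x_0$, then $B_s(E_y)\le0$. Fix $x_2\in(x_0,b)$, put $c_0=\mu((x_2,\infty))$, and take $\kappa<c_0$. For $x_0<y<x_2$, the set $E_y$ contains $(M+\kappa,M+c_0)$. Hence
$$B_s(E_y)\le-\frac1\pi\log\frac{M+\kappa+s}{M+\kappa-s}+\frac{2s}{\pi c_0}.$$

Altogether,
$$\frac{D(s)}s\le C-\frac cs\log\frac{M+\kappa+s}{M+\kappa-s}.$$
As $\delta,\kappa\downarrow0$, we have $M+\kappa\downarrow M_0$. The right side then tends to $-\infty$ uniformly for $M_0<s<M$, whether or not $M_0=0$. Fix the parameters so that $D\le0$ almost everywhere on $(M_0,M)$.

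*Step 4. Univalence.* As in Gross's construction, we smooth and pass to the limit. Let $u_\varepsilon=u*\phi_\varepsilon$, where the mollifier $\phi_\varepsilon$ is even and positive exactly on $(-\varepsilon,\varepsilon)$. Take $x\in(a,b)\setminus\{x_0-\delta,x_0\}$ that is not an atom.

The function $u-x$ changes sign four times if $x_0-\delta<x<x_0$, and twice otherwise. Each sign change is interior to an arc of monotonicity. For small $\varepsilon$, the function $u_\varepsilon-x$ therefore has the same number of zeros, all simple.

When there are four, they include an upcrossing $-s_\varepsilon$ and a downcrossing $s_\varepsilon$, with $s_\varepsilon\to m(x)\in(M_0,M)$. Moreover,
$$\mathcal Hu_\varepsilon(s_\varepsilon)-\mathcal Hu_\varepsilon(-s_\varepsilon)=(D*\phi_\varepsilon)(s_\varepsilon)\le0.$$
Lemma 2.4 applies to $S[u_\varepsilon]$. By Hurwitz's theorem, $S[u]$ takes each value in a dense set at most once. It is therefore univalent. ∎

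### 3.3. Tests for fold points

Consider Osgood's condition
$$\int_0^1\frac{dr}{\mu([x-r,x])}=\int_0^1\frac{dr}{\mu([x,x+r])}=\infty\qquad\text{for every }x\in(a,b). \tag{3.5}$$

**Corollary 3.3.** *Every embedding is vertically convex if (3.5) holds, or if the support of $\mu$ is nowhere dense. If $\mu$ dominates a positive multiple of Lebesgue measure on each compact subinterval of $(a,b)$, then (3.5) is also necessary.*

*Proof.* Put $m(y)=\mu\langle y,x_0\rangle$. As after (3.3), condition (1.1) implies $\int_Jdy/m(y)<\infty$. It also implies $J\subset\operatorname{supp}\mu$. This proves the first assertion.

Conversely, suppose that $\int_Jdy/m(y)<\infty$ and $\mu\ge c\,dx$ on $J$. Fix $x\in J$ and let $s=m(x)$. Where $m(y)\ge2s$, the integrand in (1.1) is at most $2s/m(y)$. The remaining set has measure at most $Cs$, and there the integrand is at most $\log(1+s/(c|x-y|))$. Each part contributes $O(s)$, so $x_0$ is a fold point. ∎

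## 4. Case where all minimizers are vertically convex

**Theorem 4.1.** *Suppose that $\mu$ has no fold point and $m_{\rm c}(\mu)<\infty$. Then every embedding of finite perimeter is a vertically convex Jordan domain, and*
$$m_{\rm c}(\mu)=\min_{0\le p\le1}2\pi\|f_p'\|_{\mathbf H^1}.$$
*Every minimizer other than $U^G_\mu$ differs from its mirror image in the real axis, which is again a minimizer.*

*Proof.* The minimum is attained by [3, Theorem 3.1]. Everything except the Jordan property follows from Theorem 3.2 and Proposition 2.1. Let $U$ have finite perimeter. Then $f_U$ is continuous on $\overline{\mathbb D}$, with boundary values $u+iv$.

We first show that $\mu$ has no atom in $(a,b)$. Apply (2.2) to $\Phi(\operatorname{Re}f_U)$ and $\operatorname{Re}f_U$. Since $U$ is bounded, the function $T$ in (3.2), formed with $N=(0,2\pi)$, is essentially bounded. For $J\Subset(a,b)$, Lemma 2.3 then gives
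$$\int_J\log\Big(1+\frac1{\mu\langle x,y\rangle}\Big)dy\le C\quad\text{for a.e. }x\in J.$$
An atom in $(a,b)$ would thus be a fold point.

Since $u$ is unimodal, it follows that it takes each $x\in(a,b)$ exactly twice. The two corresponding values of $v$ differ, since otherwise (2.5) would show that $U$ misses the line $\operatorname{Re}z=x$. The sets $\{u=a\}$ and $\{u=b\}$ are points or arcs, and $v$ is strictly monotone on such an arc by (2.1). Hence $f_U$ is injective on the circle. ∎

**Corollary 4.2.** *Perimeter minimizers need not be unique, and need not include a domain symmetric about the real axis.*

*Proof.* Let $F(z)=z+z^3/4$ and $W=F(\mathbb D)-F(2\sqrt6\,i/5)$. Let $\mu$ be the real exit law of $W$. It is proved in [3, Section 4] that $\operatorname{Per}_{\rm c}(W)<\operatorname{Per}_{\rm c}(U^G_\mu)$.

The derivative of $\operatorname{Re}F(e^{it})$ does not vanish on $(0,\pi)$, so $\mu$ has a continuous density on $(a,b)$. By Theorem 3.1, its only symmetric embedding is $U^G_\mu$. The minimizers therefore come in distinct mirror pairs. ∎

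## 5. A family of distributions where no minimizer is vertically convex

### 5.1. Atoms and Jordan boundaries

**Proposition 5.1.** *Suppose that $\mu|_{(a,b)}$ consists of a locally bounded density and finitely many atoms, at least one. Then no embedding of $\mu$ is a bounded Jordan domain.*

*Proof.* Suppose that $U$ is one. Then $f=f_U$ extends to a homeomorphism of the closures, with boundary values $u+iv$.

Let $u(t_0)=x_0\in(a,b)$, and suppose that $u\ne x_0$ on $(t_0,t_0+h)$. For small $h$, the density bound gives $|u-x_0|\ge ch$ on at least half of this interval. Since this holds for all small $h$,
$$\int_{t_0}^{t_0+h}\frac{|u(t)-x_0|}{(t-t_0)^2}\,dt=\infty. \tag{$*$}$$
The same statement holds to the left of $t_0$.

If $U$ is vertically convex, an atom $x_0$ produces an arc on which $u=x_0$, with $u-x_0$ of opposite signs on its two sides. By (2.1) and $(*)$, $v'$ tends to infinities of opposite signs at the ends of this arc. Thus $f$ is not injective on it.

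Otherwise, use Lemma 2.2, and let $\Sigma\subsetneq\mathbb T$ be the compact set of preimages of tips. Near $\Sigma$ we have $u\le x_0$, with equality only on $\Sigma$. Let $t_0$ be the left endpoint of a complementary arc.

The points $z_n=f^{-1}(f(e^{it_0})+1/n)$ lie in $\mathbb D$ for large $n$ and tend to $e^{it_0}$. Since $\operatorname{Re}f(z_n)>x_0$, Poisson's formula gives, for small $h$,
$$\int_{|t-t_0|<h}\frac{x_0-u(t)}{|e^{it}-z_n|^2}\,dt\le\int_{|t-t_0|\ge h}\frac{u(t)-x_0}{|e^{it}-z_n|^2}\,dt\le C.$$
Fatou's lemma now contradicts $(*)$. ∎

### 5.2. A narrow peak

For small $\eta>0$, put $\varepsilon=\eta^{1/4}$ and define a centered law by
$$2\pi\mu_\eta=\frac1\eta\mathbf 1_{\{|x|<\eta\}}\,dx+\varepsilon(\delta_{-\eta}+\delta_\eta)+\frac{\pi-1-\varepsilon}{1-\eta}\,\mathbf 1_{\{\eta<|x|<1\}}\,dx. \tag{5.1}$$
The last coefficient lies in $[2,3]$.

**Theorem 5.2.** *For all sufficiently small $\eta$, the value $m_{\rm c}(\mu_\eta)$ is finite and attained. No minimizer is vertically convex, and none is a Jordan domain.*

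In a vertically convex embedding, the peak produces a thin tooth that narrows toward its end. We shall shorten the boundary by making the tooth widest at its end instead.

Write $\Lambda u=\mathcal Hu'$ and
$$\mathcal J(u)=\int_{\mathbb T}\sqrt{u'^2+(\Lambda u)^2}\,dt .$$
This is a seminorm satisfying $\mathcal J(u)\le C\|u'\|_2$. It equals the conformal perimeter when $u$ is a boundary function.

We use two classical facts [11, Chapter VII]. If $h\in L\log L$, then $\mathcal Hh\in L^1$ (Zygmund). Conversely, if $h\ge0$ and $h,\mathcal Hh\in L^1$, then $h\in L\log L$ (M. Riesz).

Fix a smooth nonincreasing function $\Psi$ equal to $1$ on $(-\infty,-1]$ and to $-1$ on $[1,\infty)$.

**Lemma 5.3.**† *Let $Q\supset[\theta-2r,\theta+2r]$ be an arc of length at most $\pi$. Put $d(t)=\operatorname{dist}(t,\partial Q)$ and $\psi(t)=\Psi((t-\theta)/r)$. Suppose that $\mathcal J(g)<\infty$, and that $w=g-\tilde g$ is absolutely continuous, vanishes off $Q$, and has $w'\in L\log L$. Then $\mathcal J(\tilde g)<\infty$ and*
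$$\mathcal J(\tilde g)\le\mathcal J(g)+\Delta-\int_Qwk,\qquad \Delta=\int_Q\big(|\tilde g'|+|\Lambda\tilde g|-\psi\Lambda\tilde g\big).$$
*Here $k$ is a function with $k\ge0$ for $t\le\theta-r$ and $k\le0$ for $t\ge\theta+r$. With an absolute constant $C$,*
$$\frac{\mathbf 1_{\{|t-\theta|\ge r\}}}{\pi|t-\theta|}-\frac C{d(t)}\le|k(t)|\le\frac C{r+|t-\theta|}+\frac C{d(t)}. \tag{5.2}$$

*Proof of Theorem 5.2.* Constants are absolute unless they carry a subscript $\kappa$. Gross's boundary function is $1$-Lipschitz, so $m_{\rm c}(\mu_\eta)\le C$. Attainment follows from [3], and the Jordan assertion from Proposition 5.1. Suppose that a minimizer has a unimodal boundary function $u$.

*Step 1. Preparation.* The set $\{|u|\le\eta\}$ consists of an arc $P$ on which $u$ is nondecreasing and an arc $P'$ on which it is nonincreasing. Replacing $u(t)$ by $u(-t)$ if necessary, assume that
$$|P'|\le1+\varepsilon\le|P|\le2+2\varepsilon.$$
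By (5.1), almost everywhere, $|u'|\ge\eta$ where $|u|<\eta$, and $|u'|\ge1/3$ where $|u|>\eta$.

Take $R$ as in (2.4), with $Ru'\ge0$. Its zeros are the two points where $u=\pm1$. The area of the domain is at most $C$ by the isoperimetric inequality. By (2.2), the arcs $\{u>1/2\}$ and $\{u<1/4\}$, each of length at least $1$, are therefore at distance at least $c$. The same holds for $-u$. Hence $|R|\ge c$ on a $c$-neighborhood of $P\cup P'$.

By (2.4), every $g$ with $|g|\le1$ and $\mathcal J(g)<\infty$ satisfies
$$R\Lambda g=\mathcal H(Rg')+c_g,\qquad c_g=\frac1{2\pi}\int g\,\Lambda R,\qquad |c_g|\le1.$$
Riesz's theorem thus gives $u'\in L\log L$ on $P\cup P'$.

Let $Q$ be $P$ or $P'$. Suppose that $Rg'\ge0$ and $g=u$ on $Q$, and let $\bar g$ be obtained by making $g$ affine on $Q$. On $Q$, define
$$Y=R^{-1}\big(\mathcal H(Rg'\mathbf 1_{Q^c})+c_{\bar g}\big).$$
The $L^2$ bound for $\mathcal H$ and differentiation of its kernel give
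$$\|\Lambda\bar g-Y\|_{L^1(Q)}\le C\eta,\qquad (RY)'(t)=-\frac1\pi\int_{Q^c}R(s)g'(s)\,\mathsf K(s,t)\,ds<0. \tag{5.3}$$

*Step 2. Freeing mass from the shorter arc.* In this step only, reverse $t$, so that $u$ is nondecreasing and $R>0$ on $P'=[t_1,t_2]$. Take $g=u$ and $Q=P'$ in (5.3).

There is $t_0\in P'$, possibly an endpoint, with $Y>0$ to its left and $Y<0$ to its right. Put $r=\eta|P'|$, and choose $\theta=t_0\pm2r$ on the longer side of $t_0$. Then $\psi=\operatorname{sgn}Y$ except within $3r$ of $t_0$ on that side. Since $|RY|$ increases away from $t_0$, the error in Lemma 5.3 for $\tilde g=\bar u$ satisfies
$$\Delta\le C\eta+C\eta\int_{P'}|Y|\le C\eta\,(1+\mathcal J(\bar u)).$$
By monotonicity, $w=u-\bar u$ satisfies
$$-2\eta\frac{t-t_1}{|P'|}\le w(t)\le2\eta\frac{t_2-t}{|P'|}.$$
The signs of $k$ and (5.2) give $\int wk\ge-C\eta\log(1/\eta)$. Consequently,
$$\mathcal J(\bar u)\le\mathcal J(u)+C\eta\log(1/\eta).$$

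Let $E=P'\cap\{|u|=\eta\}$, so that $|E|\le2\varepsilon$. Let $\zeta$ vanish off $P'$, with $\zeta'=2\eta(\mathbf 1_E-|E|/|P'|)$ on $P'$. For a constant $\kappa\in(0,1)$ chosen below, set
$$u_1=(1-\kappa)u+\kappa\bar u+\zeta .$$
Since $\mathcal J$ is a seminorm,
$$\mathcal J(u_1)\le\mathcal J(u)+C\kappa\,\eta\log(1/\eta)+C\eta. \tag{5.4}$$
Take $\eta$ small in terms of $\kappa$. Then $u_1'\ge2\eta$ on $E$, while on $P'\setminus E$,
$$u_1'\ge(1-\kappa)\eta+\frac{2\eta(\kappa-2\varepsilon)}{1+\varepsilon}\ge(1+\kappa/2)\eta .$$

Subtract from $2\pi\mu_\eta|_{[-\eta,\eta]}$ the image under $u_1$ of Lebesgue measure on $P'$. The remainder $\lambda$ has mass $|P|$. It contains both atoms in full, and its density on $(-\eta,\eta)$ is at least $\kappa/(3\eta)$. We must now distribute $\lambda$ over $P$.

*Step 3. Rebuilding the longer arc.* Return to the original orientation and write $P=[t_1,t_2]$. Take $g=u_1$ and $Q=P$ in (5.3). We have $\int Ru_1'\le C$, and $Ru_1'\ge c$ on arcs of length $c$ adjacent to both ends of $P$. Therefore
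$$\frac c{d(t)}\le-(RY)'(t)\le\frac C{d(t)^2},$$
and $|RY|\le C$ at the midpoint of $P$. It follows that $Y$ changes from positive to negative at a point $\theta$ with $d(\theta)\ge2d_0$, for an absolute $d_0\in(0,1/4)$. Moreover,
$$|Y(t)|\ge c|t-\theta|\ \text{ on }P,\qquad |Y(t)|\le C|t-\theta|\ \text{ for }|t-\theta|\le d_0. \tag{5.5}$$

Now put $r=\sqrt\eta$. Let $\lambda_1$ be the absolutely continuous part of $\lambda$, minus $(r/\eta)\,dx$ on $(-\eta,\eta)$. Its density is at least $\kappa/(6\eta)$. Choose $x_*\in(-\eta,\eta)$ with
$$\lambda_1((-\eta,x_*))=\theta-r-\varepsilon-t_1.$$
Let $\tilde u=u_1$ off $P$. Along $P$, let $\tilde u$ successively:

1. rise from $-\eta$ to $x_*$ and return, each leg arranging $\frac12\lambda_1|_{(-\eta,x_*)}$;
2. equal $-\eta$ on $[\theta-r-\varepsilon,\theta-r]$;
3. rise affinely to $\eta$ on $[\theta-r,\theta+r]$;
4. equal $\eta$ on $[\theta+r,\theta+r+\varepsilon]$;
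5. fall to $x_*$ and return to $\eta$, each leg arranging $\frac12\lambda_1|_{(x_*,\eta)}$.

Then $\tilde u$ has law exactly $\mu_\eta$, and $|\tilde u'|\le C_\kappa\eta$ on $P$ outside the third piece. On $P$ we therefore have
$$\Lambda\tilde u=Y+e_1+e_2,\qquad \|e_1\|_{L^1(P)}\le C_\kappa\eta,\qquad e_2=\frac\eta r\,\mathcal H\mathbf 1_{[\theta-r,\theta+r]}. \tag{5.6}$$

*Step 4. The gain in length.* Apply Lemma 5.3 with $g=u_1$ and $\tilde g=\tilde u$. For a large absolute constant $C_1$,
$$|e_2(t)|\le\frac{C\eta}{|t-\theta|}\le|Y(t)|\qquad\text{when }|t-\theta|\ge C_1r.$$
There $|Y+e_2|=\psi\,(Y+e_2)$. On the remaining interval, $|Y|+|e_2|$ has integral $O(\eta)$. Hence $\Delta\le C_\kappa\eta$.

On $P$ we have $w=u-\tilde u$. Also,
$$\begin{aligned}0\le\tilde u+\eta&\le C_\kappa\eta\min(t-t_1,\theta-t)&&(t\le\theta-r),\\ 0\le\eta-\tilde u&\le C_\kappa\eta\min(t_2-t,t-\theta)&&(t\ge\theta+r).\end{aligned}$$
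By (5.2), replacing $\tilde u$ by $-\eta$ and $\eta$ in these two regions changes $\int wk$ by at most $C_\kappa\eta$. The interval $[\theta-r,\theta+r]$ contributes $O(\eta)$. The signs of $k$ and its lower bound now give
$$\int_Pwk\ge\int_r^{d_0}\big[(u(\theta-s)+\eta)+(\eta-u(\theta+s))\big]\frac{ds}{\pi s}-C_\kappa\eta .$$
The bracket is the increase of $u$ on $P\setminus[\theta-s,\theta+s]$. It is at least $\eta(|P|-2s-2\varepsilon)\ge\eta/3$. Together with (5.4), this gives
$$\mathcal J(\tilde u)\le\mathcal J(u)-\Big(\frac1{6\pi}-C\kappa\Big)\eta\log\frac1\eta+C_\kappa\eta .$$
Fix $\kappa$ so that $C\kappa\le1/(12\pi)$. Then $\mathcal J(\tilde u)<\mathcal J(u)$ for all small $\eta$.

*Step 5. Univalence.* The map $S[\tilde u]$ is continuous on $\overline{\mathbb D}$, since its derivative lies in $\mathbf H^1$. Levels with $\eta<|x|<1$ are crossed twice.

A level $x\in(x_*,\eta)$ is crossed four times. The crossings include an upcrossing $t_\uparrow$ in the third piece and a downcrossing $t_\downarrow>\theta+\varepsilon$ in the fifth. By (5.5) and (5.6),
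$$\mathcal H\tilde u(t_\downarrow)-\mathcal H\tilde u(t_\uparrow)=\int_{t_\uparrow}^{t_\downarrow}\Lambda\tilde u\le-c\varepsilon^2+C_\kappa\eta\log\frac1\eta<0,$$
because $\varepsilon^2=\sqrt\eta$. For $x\in(-\eta,x_*)$, the same inequality holds with $t_\downarrow<\theta-\varepsilon$ in the first piece.

By Lemma 2.4, $S[\tilde u]$ is univalent. Its image is an embedding of $\mu_\eta$ with smaller perimeter than the minimizer, a contradiction. ∎

## 6. Illustrations

### 6.1. The uniform distribution on $(-1,1)$

Theorem 3.1 applies. For constant $p\in(0,1)$, formula (2.3) gives
$$f_p(z)=\frac1{\pi^2p(1-p)}\sum_{n\ge1}\frac{1-e^{-2\pi inp}}{n^2}\,z^n .$$
The value $p=1/2$ gives Gross's domain. As $p\to0$ we obtain $-\frac{2i}\pi\log(1-z)$, whose image is the unbounded domain of [8].

### 6.2. Other classical laws

Theorem 3.1 also lists all embeddings of the Gaussian, hyperbolic secant and arcsine laws. For example, the unit disc is the only embedding of the arcsine law on $(-1,1)$ that is symmetric about the real axis. By Corollary 3.3, the list $\{U_p\}$ is also complete for finitely supported laws and for the centered Cantor law.

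### 6.3. A logarithmic threshold

Let $\mu$ have density proportional to $\log^q(2/|x|)$ on $(-1,1)$, where $q\ge0$. Then $\mu([0,r])$ is comparable to $r\log^q(1/r)$ for small $r$. By Corollary 3.3, all embeddings are vertically convex if and only if $q\le1$.

## 7. Concluding remarks and open problems

For a law without fold points, every extremal problem over $\mathcal C(\mu)$ becomes a problem over the convex set $\{0\le p\le1\}$. Both univalence and the exit-law constraint are then automatic. Theorem 5.2 shows that this reduction can give the wrong optimum when fold points are present.

**The optimal parameter.** We have not identified the minimizing $p$ when $p=1/2$ is not optimal. Nor do we settle the question in [3] of whether an optimal Gross domain must be convex.

**Multiply connected domains.** Theorem 3.1 allows arbitrary connectivity, whereas Theorem 3.2 assumes simple connectivity. For which laws is every $\mu$-domain vertically convex up to a polar set?

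## 8. Appendix: Proofs of the technical tools

*Proof of Lemma 2.2.* Suppose that every Jordan domain of the stated kind, on either side of any vertical line, lies in $U$. Then its vertical side also lies in $U$. Indeed, prolong $\gamma$ across the line by two short horizontal segments of equal length. The new Jordan domain contains the interior of the old vertical side.

Now take two points of $U$ on a vertical line. Join them in $U$ by a simple polygonal arc that meets the line finitely often. By the preceding observation, consecutive intersection points along the arc are joined by vertical segments in $U$. These segments cover the segment between the two given points. Thus $U$ is vertically convex, contrary to the hypothesis. ∎

*Proof of Lemma 2.3.* Let $L(h)$ be the measure of $\{(s,t)\in A\times B:|s-t|\le h\}$, and suppose that $2g\le h\le|N|$. Every interval $W\subset N$ of length $h$ satisfies $|A\cap W|+|B\cap W|\ge h/2$.

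If the two terms agree for some $W$, then $L(h)\ge h^2/16$. Otherwise, by continuity, the same term is at least $h/4$ for every $W$, and then $L(h)\ge kh/4$. In both cases $L(h)\ge h^2k/(16(h+k))$. Hence
$$\iint_{A\times B}\frac{ds\,dt}{(s-t)^2}=\int_0^\infty\frac{2L(h)}{h^3}\,dh\ge\frac18\Big[\log\Big(1+\frac k{2g}\Big)-\log\Big(1+\frac k{|N|}\Big)\Big].$$
This inequality is trivial if $2g>|N|$. It remains to use $\log(1+x/2)\ge\frac12\log(1+x)$ and $\log(1+x)\le x$. ∎

*Proof of Lemma 5.3.* Zygmund's theorem gives $\mathcal J(w)<\infty$, so $\mathcal J(\tilde g)<\infty$. Keep the given $\psi$ on $Q$. Off $Q$, let $(\chi,\psi)$ be a unit vector in the direction of $(\tilde g',\Lambda\tilde g)$. Since $g'=\tilde g'$ off $Q$,
$$\mathcal J(g)\ge\int_{Q^c}\chi g'+\int_{\mathbb T}\psi\Lambda g\ge\mathcal J(\tilde g)-\Delta+\int_{\mathbb T}\psi\Lambda w .$$
The last integral equals $-\int_Qw'\,\mathcal H\psi$.

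In the interior of $Q$, the function $\mathcal H\psi$ is smooth, with at most logarithmic growth at the ends. Since $w'\in L\log L$, we have $w\log d\to0$ at the ends and $\int_Q|w|/d<\infty$. Integration by parts thus gives $\int\psi\Lambda w=\int_Qwk$, with $k=(\mathcal H\psi)'$.

The signs of $k$ follow from (2.1) and $|\psi|\le1$. Formula (2.1) also shows that $k$ differs by at most $C/d(t)$ from its analogue on the line,
$$k_0(t)=\frac1\pi\,{\rm p.v.}\!\int_{\mathbb R}\frac{\Psi((t-\theta)/r)-\Psi((s-\theta)/r)}{(t-s)^2}\,ds .$$
By scaling, $|k_0(t)|\le C/(r+|t-\theta|)$. For $|t-\theta|\ge r$, the integrand has constant sign, and the opposite half-line alone gives
$$|k_0(t)|\ge\frac2{\pi(|t-\theta|+r)}\ge\frac1{\pi|t-\theta|}.$$
This proves (5.2). ∎

## References

1. G. Alberti, G. Bouchitté and P. Seppecher, *Phase transition with the line-tension effect*, Arch. Rational Mech. Anal. 144 (1998), 1–46.
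2. R. Bañuelos and T. Carroll, *Brownian motion and the fundamental frequency of a drum*, Duke Math. J. 75 (1994), 575–602.
3. M. Boudabra, *Beyond area: perimeter optimization in the planar Skorokhod embedding problem*, arXiv:2611.23461 (2026).
4. M. Boudabra and G. Markowsky, *Remarks on Gross' technique for obtaining a conformal Skorohod embedding of planar Brownian motion*, Electron. Commun. Probab. 25 (2020); arXiv:1907.06335.
5. M. Boudabra and G. Markowsky, *On the Dirichlet eigenvalue problem and the conformal Skorokhod embedding problem*, arXiv:2003.02432 (2020).
6. J. Douglas, *Solution of the problem of Plateau*, Trans. Amer. Math. Soc. 33 (1931), 263–321.
7. R. Gross, *A conformal Skorokhod embedding*, Electron. Commun. Probab. 24 (2019), paper 68.
8. P. Mariano and H. Panzo, *Conformal Skorokhod embeddings and related extremal problems*, arXiv:2001.12008 (2020).
9. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
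10. W. C. Royster and M. Ziegler, *Univalent functions convex in one direction*, Publ. Math. Debrecen 23 (1976), 339–345.
11. A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, 1959.
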